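# The Exact Matrix–Vector Complexity of Bilinear Saddle-Point Problems, from the Störmer–Verlet Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** On convex quadratics, Polyak's Heavy-ball method is a rescaled Störmer–Verlet oscillator, and Orvieto showed that the modified Hamiltonian of this integrator proves its accelerated rate. We show that the same energy determines the exact complexity of a much larger class: the problems $\min_x\max_y f(x)+\langle Kx,y\rangle-g(y)$, where $f,g$ are closed convex functions with any moduli of strong convexity, zero included. The geometry is Euclidean, $f$ and $g$ are known, the dimension is unrestricted, and the cost is the number of products with $K$ or $K^\top$. In this model, the number of products that a deterministic method needs for the standard primal–dual guarantee is given by a ratio of two elliptic integrals. On bounded domains we obtain the exact minimax duality gap of deterministic methods, and the exact minimax primal error of both deterministic and randomized methods. The upper bounds come from a Verlet scheme with one proximal step per product. The lower bounds come from dualizing the condition that its energy be non-negative.

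## 1 Introduction

Many problems in imaging, learning and linear programming take the form

$$
\min_x\max_y\ \mathcal L(x,y):=f(x)+\langle Kx,y\rangle-g(y). \tag{SP}
$$

Here $f$ and $g$ are proper closed functions on Euclidean spaces, strongly convex with moduli $\mu\ge0$ and $\nu\ge0$, and $\|K\|\le L$ with $L>0$. Both functions may be non-smooth and may encode constraints. The primal objective is $F(x)=\sup_y\mathcal L(x,y)$, and the duality gap of a pair $(\bar x,\bar y)$ is $F(\bar x)-\inf_x\mathcal L(x,\bar y)$.

### 1.1 Acceleration on quadratics and beyond

If $f$ and $g$ are isotropic quadratics, (SP) is a linear system. Momentum methods such as Heavy-ball [1] then apply, and Chebyshev polynomials give sharp complexity bounds [2].

For general $f$ and $g$, the standard method is that of Chambolle and Pock [3, 4]. From a starting pair $(x_0,y_0)$, it returns $(\bar x,\bar y)$ such that

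$$
\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\le\frac\alpha2\|x-x_0\|^2+\frac\beta2\|y-y_0\|^2
\quad\text{for all }x\in\operatorname{dom}f,\ y\in\operatorname{dom}g. \tag{G}
$$

After $n$ matrix–vector products, $\alpha$ and $\beta$ can be made $O(1/n)$ in general, $O(1/n^2)$ if one modulus is positive, and exponentially small if both are. Lower bounds for such problems, matching up to constant factors, appear in [5, 6].

### 1.2 The price of nonlinearity

Orvieto [7], building on Flammarion and Bach [8], replaced the eigenvalue analysis of Heavy-ball with a Lyapunov function, in the hope of reaching non-quadratic problems. Plain Heavy-ball is now known not to attain Nesterov's rates on general smooth problems [9, 10], although bounds on higher derivatives restore some acceleration [11]. In (SP), the nonlinear terms are separate from the linear operator, which suggests a different use of that Lyapunov function.

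> *Does the Störmer–Verlet energy survive arbitrary convex $f$ and $g$? If so, can any method be faster than the one it certifies?*

We use the following model. A method is given $f,g,\mu,\nu,L,x_0,y_0$ and may perform any measurable computation with them. It sees $K$ only through products with $K$ or $K^\top$, chosen adaptively and in any order. Each product costs one unit, including $Kx_0$ and $K^\top y_0$. Worst cases range over all finite dimensions and all starting pairs. We make no linear-span assumption.

### 1.3 Contributions

1. In Section 2 we write the modified Hamiltonian in primal–dual form and let its masses grow. Its non-negativity limits the progress of each step, and Euler's addition formula counts the steps exactly.
2. In Section 3 we turn this count into a method and a matching lower bound. Theorem 1 gives the number of products that deterministic methods need for (G), for all $\alpha,\beta>0$ and $\mu,\nu\ge0$.
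3. Theorem 2 treats domains contained in balls of radii $R_x,R_y$ around the starting points. The minimax duality gap of deterministic methods with $n\ge2$ products has the following forms.

| Regime | Minimax duality gap |
|---|---|
| $\mu=\nu=0$ | exactly $LR_xR_y/(n-1)$ |
| $\mu>0=\nu$ | $(1+o(1))\,\pi^2L^2R_y^2/(8\mu n^2)$ |
| $\mu,\nu>0$ | $\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{n+o(n)}$, where $\kappa=1+\frac{L^2}{\mu\nu}$ |

The last line is Polyak's rate for ridge regression, here attained for arbitrary strongly convex $f$ and $g$. In the first regime, the bounds of [4] give $4LR_xR_y/n$, which tends to $2LR_xR_y/n$ under maximal over-relaxation.

**Recent related works.** Exactly optimal methods are known for black-box smooth minimization [12, 13] and for its composite version [14, 15]. We borrow from this literature the idea of reading methods and hard instances off dual conic programs; see in particular [16]. Performance estimation for bilinearly coupled problems is studied in [17]. We know of no published exact minimax value for the class (SP).

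The link between alternating descent–ascent and symplectic integrators appears in [18, 19]. When $\mu=\nu=0$, the interior steps of our method are Chambolle–Pock steps with relaxation parameter $2$ [4], a form of Peaceman–Rachford splitting [20]. Hiding a chain of directions by random rotations is a standard device [21]; for linear systems, see [22].

## 2 From quadratic invariants of oscillators to elliptic integrals

### 2.1 The modified Hamiltonian in primal–dual form

On a quadratic with Hessian $A$, the Heavy-ball method of [7, 8] reads

$$
q_{k+1}=q_k+\frac{k-1}{k+1}(q_k-q_{k-1})-h^2\frac k{k+1}Aq_k .
$$

The variable $u_k=kq_k$ follows the Störmer–Verlet recursion $u_{k+1}-2u_k+u_{k-1}=-h^2Au_k$. Write $A=K^\top K$, $x_k=(u_k-u_{k-1})/h$ and $y_k=Ku_k$. Then

$$
x_{k+1}=x_k-hK^\top y_k,\qquad y_{k+1}=y_k+hKx_{k+1},
$$

and the invariant of [7] becomes $\|x_k\|^2+\|y_k\|^2-h\langle Kx_k,y_k\rangle$.

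We will use this energy with two masses $d,d'\ge0$:

$$
\frac d2\|x\|^2+\frac{d'}2\|y\|^2\pm\delta\langle Kx,y\rangle .
$$

It is non-negative for every $K$ with $\|K\|\le L$ if and only if $L^2\delta^2\le dd'$.

### 2.2 Invariants with growing masses

The two players move alternately, so we index their data by parity:

$$
(f_j,\mu_j,\alpha_j,S_j)=\begin{cases}(f,\mu,\alpha,K^\top)&j\text{ even},\\ (g,\nu,\beta,-K)&j\text{ odd}.\end{cases}
$$

Note that $S_j=-S_{j-1}^\top$. Exchanging the players, and replacing $K$ by $-K^\top$, leaves (G) unchanged. We call this *mirroring*.

Each player will output a weighted average of its iterates. Let $\tau_j$ be the weight that the player moving at step $j$ still has to assign after that step. Formally, a *schedule of length $m$* is a real sequence $\tau_0,\dots,\tau_m$ with $\tau_0=1$ and $\tau_m=0$. Set

$$
d_j(\tau)=\alpha_j+\mu_j(1-\tau^2),\qquad d_j=d_j(\tau_j),\qquad \delta_j=\tau_{j-1}-\tau_j .
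$$

These will be the masses and cross-term coefficients of our energy. We therefore call a schedule *stable* if

$$
M_j:=\begin{pmatrix}d_{j-1}&-L\delta_j\\-L\delta_j&d_j\end{pmatrix}\succeq0,\qquad j=1,\dots,m. \tag{1}
$$

To find the shortest stable schedule, take $\alpha,\beta>0$, put $a=\alpha+\mu$ and $b=\beta+\nu$, and define

$$
k_x=\frac{\mu b}{L^2+\mu b},\qquad k_y=\frac{\nu a}{L^2+\nu a},\qquad
r_x=\sqrt{\frac{L^2+\mu b}{ab}},\qquad r_y=\sqrt{\frac{L^2+\nu a}{ab}}.
$$

With $\Delta(s)=(1-k_xs^2)(1-k_ys^2)$, let

$$
J(r)=\int_0^r\frac{ds}{\sqrt{\Delta(s)}},\qquad
\Theta_x=\frac{J(r_x)}{J(1)},\qquad \Theta_y=\frac{J(r_y)}{J(1)}. \tag{2}
$$

These integrals are proper. Indeed $k_x,k_y<1$, and

$$
1-k_xr_x^2=\frac\alpha a>0,\qquad 1-k_yr_x^2=\frac{\beta L^2+\alpha\nu b}{b(L^2+\nu a)}>0, \tag{3}
$$

with mirrored identities for $r_y$. Mirroring exchanges $\Theta_x$ and $\Theta_y$.

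> **Proposition 1.** Let $\alpha,\beta>0$ and let $m\ge1$ be an integer. A stable schedule of length $m$ exists if and only if $\Theta_x\le m$. In that case, there are $L'\ge L$ and a strictly decreasing schedule such that
> $$L'^2\delta_j^2=d_{j-1}d_j,\qquad j=1,\dots,m. \tag{4}$$

*Proof.* Write $r_j=r_x$ for even $j$ and $r_j=r_y$ for odd $j$. Fix $j$. For $\tau,\tau'\in[0,1]$, set

$$
P(\tau,\tau')=L^2(\tau-\tau')^2-d_{j-1}(\tau)\,d_j(\tau').
$$

This is a strictly convex quadratic in each argument, and $P(\tau,\tau)<0$. In the variables $r=r_{j-1}\tau$ and $r'=r_j\tau'$, expansion gives $P=ab\,Q$, where

$$
Q(r,r')=r^2+r'^2-2\sqrt{\Delta(1)}\,rr'-1-k_xk_yr^2r'^2 .
$$

The discriminant of $Q$ in $r'$ is $4\Delta(r)$, and its discriminant in $r$ is $4\Delta(r')$.

Suppose $r\ge1$. Then $P(\tau,0)\ge0$, so $P(\tau,\cdot)$ has exactly one root $\sigma(\tau)$ in $[0,\tau)$. This is its smaller root. Also, $\tau$ is the larger root of $P(\cdot,\sigma(\tau))$. Hence, along $\tau'=\sigma(\tau)$,

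$$
\partial_{r'}Q=-2\sqrt{\Delta(r)},\qquad \partial_rQ=2\sqrt{\Delta(r')},
$$

and so $dr'/\sqrt{\Delta(r')}=dr/\sqrt{\Delta(r)}$. Since $r'=0$ at $r=1$, we obtain a case of Euler's addition formula:

$$
J\big(r_j\sigma(\tau)\big)=J(r_{j-1}\tau)-J(1). \tag{5}
$$

Now take a stable schedule and replace $\tau_j$ by $\max\{0,\min_{i\le j}\tau_i\}$. This increases neither $|\tau_j|$ nor $|\delta_j|$, so the schedule stays stable and becomes non-increasing in $[0,1]$. We claim that

$$
J(r_{j-1}\tau_{j-1})-J(r_j\tau_j)\le J(1).
$$

This is clear if $r_{j-1}\tau_{j-1}<1$. Otherwise stability gives $\tau_j\ge\sigma(\tau_{j-1})$, and (5) applies. Summing over $j$ yields $\Theta_x\le m$.

Conversely, suppose $\Theta_x\le m$. As a function of $L$, the ratio $\Theta_x$ is continuous and tends to infinity as $L\to\infty$. Choose $L'\ge L$ at which it equals $m$, and use $L'$ in place of $L$. By (5), the recursion $\tau_j=\sigma(\tau_{j-1})$ is defined for $m$ steps and satisfies $J(r_j\tau_j)=(m-j)J(1)$. It is strictly decreasing, ends at $0$ and satisfies (4), which implies (1). ∎

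## 3 An optimal Verlet method for convex–concave problems

### 3.1 The method and its guarantees

Take a schedule as in (4), and extend it by $\tau_{-1}=1$ and $\tau_{m+1}=0$. Thus $\delta_0=\delta_{m+1}=0$, $d_{-1}=\beta$ and $d_0=\alpha$. Define weights and step-sizes by

$$
w_j=\tau_{j-2}-\tau_j=\delta_{j-1}+\delta_j,\qquad h_1=\frac{\delta_1}\beta,\qquad h_j=\frac{\delta_{j-1}}{d_{j-2}}\quad(j\ge2).
$$

A primed sum runs over indices $i\ge1$ of the same parity as $j$. Start from $v_{-1}=y_0$ and $v_0=x_0$. For $j=1,\dots,m+1$, compute

$$
\begin{aligned}
q_j&=\operatorname*{argmin}_q\Big\{f_j(q)+\langle S_jv_{j-1},q\rangle+\frac{\|q-v_{j-2}\|^2}{2h_j}-\frac{\mu_j}2{\sum_{i<j}}'w_i\|q-q_i\|^2\Big\},\\
v_j&=q_j+\frac{\delta_{j-1}}{\delta_j}(q_j-v_{j-2})\qquad(\text{for }j\le m).
\end{aligned}\tag{SV}
$$

The outputs are the convex combinations

$$
\bar x=\sum_{j\text{ even}}w_jq_j,\qquad \bar y=\sum_{j\text{ odd}}w_jq_j.
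$$

Since $\sum'_{i<j}w_i=1-\tau_{j-2}\le1$, each $q_j$ is one proximal step of the convex function $f_j-\frac{\mu_j}2\|\cdot\|^2$. Each step uses one product, and the earlier $q_i$ enter only through two running sums.

> **Theorem 1.** Let $L,\alpha,\beta>0$ and $\mu,\nu\ge0$, and let $n\ge2$ be an integer. A deterministic method that guarantees (G) on every problem (SP) with at most $n$ products exists if and only if
> $$n\ge1+\min\{\Theta_x,\Theta_y\}.$$
> In that case (SV) or its mirror, with $m=n-1$, is such a method.

For $R_x,R_y>0$, define

$$
\varepsilon_m^x=\inf\Big\{\tfrac12(\alpha R_x^2+\beta R_y^2):\ \alpha,\beta>0,\ \Theta_x\le m\Big\},
$$

and define $\varepsilon^y_m$ in the same way using $\Theta_y$. A minimax error is the infimum over methods of the supremum over problems of the expected error.

> **Theorem 2.** Consider the problems (SP) in which $\operatorname{dom}f$ and $\operatorname{dom}g$ lie in the balls of radii $R_x$ and $R_y$ around $x_0$ and $y_0$. Allow $n$ products.
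>
> **(a)** For $n\ge1$, the minimax value of $F(\bar x)-\min F$ is $\varepsilon_n^x$ if $n$ is even and $\varepsilon_n^y$ if $n$ is odd. This holds for both deterministic and randomized methods.
>
> **(b)** For $n\ge2$, the minimax duality gap of deterministic methods is
> $$\mathcal G_n=\min\{\varepsilon_{n-1}^x,\varepsilon_{n-1}^y\}.$$
> For randomized methods it lies between $\mathcal G_{n+1}$ and $\mathcal G_n$.

Three comments are in order.

- The lower bounds use only isotropic quadratics restricted to balls. In the worst case, no other constraint, regularizer or loss is harder.
- The lower bounds allow unlimited computation with $f$ and $g$. One proximal step per product is therefore as good as full knowledge of these functions.
- The schedule depends on the horizon, as in other exactly optimal methods [12, 14].

### 3.2 The Lyapunov function

Fix $x\in\operatorname{dom}f$ and $y\in\operatorname{dom}g$. Let $z_j=x$ for even $j$ and $z_j=y$ for odd $j$. Write $\tilde q_j=q_j-z_j$ and $\tilde v_j=v_j-z_j$, and set

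$$
\Phi_j(q)=f_j(q)-f_j(z_j)+\langle S_jz_{j-1},q-z_j\rangle .
$$

Then $\mathcal L(\bar x,y)-\mathcal L(x,\bar y)=\Phi_0(\bar x)+\Phi_1(\bar y)$. Our Lyapunov function is $V_j=E_j+E_{j-1}+H_j$, where

$$
\begin{aligned}
E_j&={\sum_{i\le j}}'w_i\Big(\Phi_i(q_i)-\frac{\mu_j}2\|\tilde q_i\|^2\Big)+\frac{\mu_j}2\Big\|{\sum_{i\le j}}'w_i\tilde q_i\Big\|^2,\\
H_j&=\frac{d_j}2\|\tilde v_j\|^2+\frac{d_{j-1}}2\|\tilde v_{j-1}\|^2+\delta_j\langle\tilde v_j,S_j\tilde v_{j-1}\rangle .
\end{aligned}
$$

The term $H_j$ is the modified Hamiltonian. Since $E_{-1}=E_0=0$ and $\delta_0=0$, the value $V_0$ is the right-hand side of (G). We study the two parts separately, writing $p_j=v_{j-2}-q_j$.

**Lemma 1.** For $1\le j\le m+1$,

$$
E_j-E_{j-2}\le-w_j\langle S_j\tilde v_{j-1},\tilde q_j\rangle+\frac{w_j}{h_j}\langle p_j,\tilde q_j\rangle-\frac{d_j-d_{j-2}}2\|\tilde q_j\|^2 .
$$

*Proof.* Let $W=\sum'_{i<j}w_i\tilde q_i$. The optimality condition for $q_j$ is

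$$
-S_jv_{j-1}+p_j/h_j+\mu_j\big((1-\tau_{j-2})\tilde q_j-W\big)\in\partial f_j(q_j).
$$

Strong convexity of $f_j$ therefore gives

$$
\Phi_j(q_j)-\frac{\mu_j}2\|\tilde q_j\|^2\le\big\langle-S_j\tilde v_{j-1}+p_j/h_j-\mu_jW,\ \tilde q_j\big\rangle-\mu_j\tau_{j-2}\|\tilde q_j\|^2 .
$$

Multiply by $w_j$ and add $\frac{\mu_j}2(\|W+w_j\tilde q_j\|^2-\|W\|^2)$. The left side becomes $E_j-E_{j-2}$, and the terms in $W$ cancel on the right. The coefficient of $-\|\tilde q_j\|^2$ is

$$
\mu_jw_j\Big(\tau_{j-2}-\frac{w_j}2\Big)=\frac{\mu_j}2(\tau_{j-2}^2-\tau_j^2)=\frac{d_j-d_{j-2}}2 .\qquad∎
$$

**Lemma 2.** For $1\le j\le m$,

$$
H_j-H_{j-1}\le w_j\langle S_j\tilde v_{j-1},\tilde q_j\rangle-\frac{w_j}{h_j}\langle p_j,\tilde q_j\rangle+\frac{d_j-d_{j-2}}2\|\tilde q_j\|^2 .
$$

*Proof.* Let $\omega=\delta_{j-1}/\delta_j$, so that $\tilde v_{j-2}=\tilde q_j+p_j$ and $\tilde v_j=\tilde q_j-\omega p_j$. Since $S_{j-1}^\top=-S_j$, the cross terms contribute

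$$
\langle\delta_j\tilde v_j+\delta_{j-1}\tilde v_{j-2},\,S_j\tilde v_{j-1}\rangle=w_j\langle\tilde q_j,S_j\tilde v_{j-1}\rangle .
$$

The squares contribute

$$
\frac{d_j-d_{j-2}}2\|\tilde q_j\|^2-(d_{j-2}+\omega d_j)\langle p_j,\tilde q_j\rangle+\frac{\omega^2d_j-d_{j-2}}2\|p_j\|^2 .
$$

If $j=1$, then $\omega=0$ and $w_1/h_1=d_{-1}$. If $j\ge2$, then (4) gives $\omega^2d_j=d_{j-2}$, and hence $w_j/h_j=d_{j-2}(1+1/\omega)=d_{j-2}+\omega d_j$. The claim follows in both cases. ∎

> **Proposition 2.** If $\Theta_x\le m$, the output of (SV) satisfies (G).

*Proof.* The two lemmata give $V_m\le V_0$. For the last step, put $n=m+1$. Then $w_n=\delta_m$, $w_n/h_n=d_{m-1}$ and $\tilde v_{m-1}=\tilde q_n+p_n$. Lemma 1 yields

$$
E_n-E_{m-1}-H_m\le-\frac{d_n}2\|\tilde q_n\|^2-\Big(\frac{d_{m-1}}2\|p_n\|^2+\frac{d_m}2\|\tilde v_m\|^2-\delta_m\langle p_n,S_n\tilde v_m\rangle\Big).
$$

The bracket is non-negative by stability. Hence $E_{m+1}+E_m\le V_m\le V_0$.

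Each player's weights now sum to one. Jensen's inequality for the convex functions $\Phi_j-\frac{\mu_j}2\|\cdot-z_j\|^2$ gives $\Phi_0(\bar x)+\Phi_1(\bar y)\le E_m+E_{m+1}$. ∎

### 3.3 Hard instances from the stability condition

Fix $m\ge1$ and $R_x,R_y>0$. Increasing $\alpha$ or $\beta$ preserves stability. By Proposition 1, $\varepsilon_m^x$ is therefore the value of the program

$$
\inf_{\alpha,\beta\ge0,\ \tau}\ \tfrac12(\alpha R_x^2+\beta R_y^2)\quad\text{subject to}\quad\tau_0=1,\quad\tau_m=0,\quad M_1,\dots,M_m\succeq0. \tag{6}
$$

Each $M_j$ is concave in $(\alpha,\beta,\tau)$ for the semidefinite order, so (6) is convex. Its multipliers describe a hard problem.

**Lemma 3.** There are reals $\zeta_0,\dots,\zeta_m$, $c_1,\dots,c_m$ and $\gamma$ with the following properties.

1. $\|\zeta_{\rm even}\|\le R_x$ and $\|\zeta_{\rm odd}\|\le R_y$.
2. $\sum_{j=1}^m|c_j\xi_{j-1}\xi_j|\le L\|\xi_{\rm even}\|\|\xi_{\rm odd}\|$ for all $\xi\in\mathbb R^{m+1}$.
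3. Whenever $\xi_m=0$,

$$
\Gamma(\xi):=\gamma(\zeta_0-\xi_0)+\sum_{j=1}^mc_j(\xi_{j-1}\zeta_j-\zeta_{j-1}\xi_j)+\sum_{j=0}^m\frac{\mu_j}2(\xi_j^2-\zeta_j^2)\ \ge\ \varepsilon_m^x .
$$

*Proof.* Large $\alpha,\beta$ make every $M_j$ positive definite. By Slater's condition, strong duality holds and the dual optimum is attained [23, §5.9]. Let $\gamma'$ be the multiplier of $\tau_0=1$. Write the multiplier of $M_j\succeq0$ as

$$
\frac12\begin{pmatrix}s_{j-1}^2&\lambda_j\\\lambda_j&t_j^2\end{pmatrix},\qquad s_{j-1},t_j\ge0,\quad|\lambda_j|\le s_{j-1}t_j .
$$

Put $t_0=s_m=0$ and $\zeta_j=(s_j^2+t_j^2)^{1/2}$. Then, for all $\alpha,\beta\ge0$ and all $\tau$ with $\tau_m=0$,

$$
\begin{aligned}
\varepsilon_m^x\le{}&\frac\alpha2\big(R_x^2-\|\zeta_{\rm even}\|^2\big)+\frac\beta2\big(R_y^2-\|\zeta_{\rm odd}\|^2\big)+\gamma'(1-\tau_0)\\
&+L\sum_{j=1}^m\lambda_j(\tau_{j-1}-\tau_j)-\sum_{j=0}^m\frac{\mu_j}2\zeta_j^2(1-\tau_j^2).
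\end{aligned}\tag{7}
$$

Letting $\alpha$ or $\beta$ tend to infinity proves property 1.

Define $c_j=L\lambda_j/(\zeta_{j-1}\zeta_j)$ and $\gamma=\gamma'/\zeta_0$, with $0/0=0$. A vanishing denominator forces a vanishing numerator. For $c_j$ this follows from $|\lambda_j|\le s_{j-1}t_j$, and for $\gamma$ it holds because $\tau_0$ is free in (7).

We have $|c_j|\le L(s_{j-1}/\zeta_{j-1})(t_j/\zeta_j)$. Each term in property 2 contains one even and one odd index, and $s_j^2+t_j^2=\zeta_j^2$. The Cauchy–Schwarz inequality therefore proves property 2.

For property 3, take $\alpha=\beta=0$ in (7). Set $\tau_j=\xi_j/\zeta_j$ if $\zeta_j>0$, and $\tau_j=0$ otherwise. A coordinate with $\zeta_j=0$ enters $\Gamma$ only through the non-negative term $\mu_j\xi_j^2/2$. ∎

Next we hide the last coordinate of this chain. Let $O_0,\dots,O_m$ be independent Haar-distributed orthogonal $D\times D$ matrices, with $D>m+1$. Fix a unit vector $e_{-1}$, and set $e_j=O_je_{j-1}$.

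In one *round*, an algorithm submits one vector for each $j$, either to $O_j$ or to $O_j^\top$, and then receives all the answers.

**Lemma 4.** Suppose a randomized algorithm plays $m+1$ rounds, and its first query for $j=0$ goes to $O_0^\top$. Then any output $\xi$ with $\|\xi\|\le1$ satisfies

$$
\mathbb E\langle\xi,e_m\rangle^2\le2^{m+2}\eta,\qquad\eta=\frac1{D-m-1}.
$$

*Proof.* Let $\mathcal F_\ell$ be the history after $\ell$ rounds, including the random seed. It determines $O_j$ on a subspace $U_{j,\ell}$ of dimension at most $\ell$, spanned by the queries to $O_j$ and the answers from $O_j^\top$. Each query depends only on the earlier history, and each answer constrains a single matrix. Given $\mathcal F_\ell$, the matrices therefore remain independent, and each is uniform among the orthogonal extensions of its known restriction.

Let $\Pi_{j,\ell}$ be the projection onto $U_{j,\ell}$, and put $\rho_{j,\ell}=\mathbb E\|\Pi_{j,\ell}e_{j-1}\|^2$. Condition on $\mathcal F_\ell$ and $O_0,\dots,O_{j-1}$. Then $O_j\Pi_{j,\ell}e_{j-1}$ is fixed. The remainder of $e_j$ is uniform on a centered sphere of radius at most one, in a subspace of dimension at least $D-\ell$. Hence

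$$
\mathbb E\langle\xi,e_j\rangle^2\le\rho_{j,\ell}+\eta\quad\text{for every $\mathcal F_\ell$-measurable $\xi$ with }\|\xi\|\le1. \tag{8}
$$

Round $\ell$ extends $U_{j,\ell-1}$ by at most one unit vector orthogonal to it.

- After a query to $O_j^\top$, this vector is uniform on the unit sphere of $U_{j,\ell-1}^\perp$, given $\mathcal F_{\ell-1}$ and $e_{j-1}$. This case adds at most $\eta$ to $\rho_{j,\ell-1}$.
- After a query to $O_j$, the vector is $\mathcal F_{\ell-1}$-measurable. For $j\ge1$, this case adds at most $\rho_{j-1,\ell-1}+\eta$, by (8).

Thus $\rho_{j,0}=0$, $\rho_{0,1}\le\eta$, and $\rho_{j,\ell}\le\rho_{j,\ell-1}+\rho_{j-1,\ell-1}+2\eta$ for $j\ge1$. Induction on $\ell$ gives $\rho_{j,\ell}\le(2^{\ell+1}-2)\eta$ whenever $j\ge\max\{0,\ell-1\}$. Apply (8) with $j=m$ and $\ell=m+1$. ∎

We can now build the instances. Both players live in $(\mathbb R^D)^{m+2}$, with blocks indexed $-1,0,\dots,m$, and we regard $e_j$ as a vector in block $j$. For $T>0$ and radii $R_x'\ge R_x$, $R'_y\ge R_y$, the method receives

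$$
\begin{gathered}
x_0=y_0=Te_{-1},\\
f(x)=\frac\mu2\|x-x_0\|^2\ \text{ if }\|x-x_0\|\le R_x',\qquad
g(y)=\frac\nu2\|y-y_0\|^2\ \text{ if }\|y-y_0\|\le R_y',
\end{gathered}\tag{9}
$$

with both functions equal to $+\infty$ elsewhere. The same data serve for the mirrored construction. Outputs outside the domains have infinite error, so we may exclude them.

> **Proposition 3.** For the data (9), there are a random matrix $K$ with $\|K\|\le L$ and random points $x,y$ with $\|x-x_0\|\le R_x$ and $\|y-y_0\|\le R_y$ such that all feasible $\bar x,\bar y$ satisfy
> $$\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\ge\varepsilon_m^x-C|\xi_m|-C/T. \tag{10}$$
> Here $\xi_m=\langle\bar x-x_0,e_m\rangle$ for even $m$, and $\xi_m=\langle\bar y-y_0,e_m\rangle$ for odd $m$. If a method makes at most $m+1$ products, the first of them with $K$, its output satisfies $\mathbb E|\xi_m|\le C\sqrt\eta$. The constant $C$ does not depend on $D$, $T$ or the method.

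*Proof.* Take the numbers of Lemma 3, and put $c_0=\gamma/T$. Define $\hat Kx$ to vanish on even blocks, and set

$$
(\hat Kx)^{(j)}=c_jO_jx^{(j-1)}-c_{j+1}O_{j+1}^\top x^{(j+1)}\qquad(j\text{ odd}),
$$

omitting terms whose indices are out of range. By property 2, $\|\hat K\|\le L+|c_0|$. Let $K=L\hat K/(L+|c_0|)$, and set

$$
x=x_0+\sum_{j\text{ even}}\zeta_je_j,\qquad y=y_0+\sum_{j\ge1\text{ odd}}\zeta_je_j .
$$

Let $\xi_j$ be the coordinate along $e_j$ of $\bar x-x_0$ for even $j$, and of $\bar y-y_0$ for odd $j$. We have $\hat Kx_0=0$ and

$$
\hat Ke_j=c_{j+1}e_{j+1}-c_je_{j-1}\quad(j\text{ even}),\qquad
\hat K^\top e_j=c_je_{j-1}-c_{j+1}e_{j+1}\quad(j\text{ odd}).
$$

It follows that

$$
\langle\hat K\bar x,y\rangle-\langle\hat Kx,\bar y\rangle=\gamma(\zeta_0-\xi_0)+\sum_{j=1}^mc_j(\xi_{j-1}\zeta_j-\zeta_{j-1}\xi_j)+c_0\zeta_0\xi_{-1}.
$$

The $\xi_j$ are bounded. So the last term is $O(1/T)$, and replacing $\hat K$ by $K$ changes the expression by $O(1/T)$. Moreover,

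$$
f(\bar x)-f(x)+g(\bar y)-g(y)\ge\sum_{j=0}^m\frac{\mu_j}2(\xi_j^2-\zeta_j^2).
$$

The left side of (10) is thus at least $\Gamma(\xi)-O(1/T)$. Property 3 gives $\Gamma(\xi)\ge\varepsilon_m^x-|c_m\zeta_{m-1}\xi_m|$, which proves (10).

Finally, one round suffices to compute a product with $K$ or $K^\top$, and a product with $K$ uses $O_0^\top$. Lemma 4 bounds $\mathbb E|\xi_m|$. ∎

### 3.4 Proof of the theorems

*Proof of Theorem 2.* By Proposition 2 and its mirror, $m+1$ products achieve a duality gap arbitrarily close to $\varepsilon_m^x$, or to $\varepsilon_m^y$. This is the upper bound in (b).

For (a), take $m=n$, and use (SV) if $n$ is even and its mirror if $n$ is odd. The last step then affects only $\bar y$, so it can be omitted. The primal error is at most the duality gap, which gives the upper bound.

For the lower bounds, use (9) with $R_x'=R_x$ and $R_y'=R_y$, and let $T=D\to\infty$.

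First consider a deterministic method with $n$ products, and take $m=n-1$. Whether it starts with $K$ or $K^\top$ depends only on the data (9), so one of these choices occurs for infinitely many $D$. Along that sequence, Proposition 3 or its mirror shows that the worst-case gap is at least $\varepsilon_{n-1}^x$ or $\varepsilon_{n-1}^y$, respectively.

Now consider a randomized method with $n$ products, and take $m=n$. We may prepend an unused product of either type. Proposition 3 and its mirror then both apply, so the worst-case expected gap is at least $\max\{\varepsilon_n^x,\varepsilon_n^y\}\ge\mathcal G_{n+1}$. This completes (b).

For (a), use Proposition 3 if $n$ is even and its mirror if $n$ is odd. In both cases $\xi_m$ depends only on $\bar x$. Since (10) holds for every feasible $\bar y$,

$$
F(\bar x)-\min F\ \ge\ \mathcal L(\bar x,y)-\sup_{\bar y}\mathcal L(x,\bar y)
$$

is bounded below by the right side of (10), or of its mirror. Take expectations and let $T=D\to\infty$. ∎

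*Proof of Theorem 1.* Sufficiency is Proposition 2 or its mirror. For necessity, let $m=n-1$ and suppose that $\Theta_x>m$ and $\Theta_y>m$.

Let $\mathcal C\subset[0,\infty)^2$ be the set of pairs that admit a stable schedule of length $m$. It is non-empty, convex, and closed under increasing either coordinate. By Proposition 1 and the continuity of $\Theta_x$, the pair $(\alpha,\beta)$ lies outside its closure. It can therefore be strictly separated from $\mathcal C$ by a linear functional with non-negative coefficients. Increasing the coefficients slightly, we obtain $R_x,R_y>0$ with

$$
\tfrac12(\alpha R_x^2+\beta R_y^2)<\varepsilon_m^x .
$$

Mirroring gives a second pair of radii with the same property for $\varepsilon_m^y$.

Use the data (9) with $R_x'=R_y'$ larger than all four radii, and let $T=D\to\infty$. A deterministic method starts with the same type of product for infinitely many $D$. For large such $D$, Proposition 3 or its mirror makes the expected left side of (G) exceed the largest possible right side. So (G) fails on some instance. ∎

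### 3.5 Closed forms

> **Corollary 1.** Fix $L,\mu,\nu,R_x,R_y$, and let $n\ge2$.
>
> 1. If $\mu=\nu=0$, then $\mathcal G_n=LR_xR_y/(n-1)$, and the minimax primal error is $LR_xR_y/n$.
> 2. If $\mu>0=\nu$, then
> $$\mathcal G_n=\min_{0<\vartheta\le\frac\pi{2n}}\Big\{\frac{\mu R_x^2}2\Big(\frac{\cos^2\vartheta}{\sin^2((n-1)\vartheta)}-1\Big)+\frac{L^2R_y^2}{2\mu}\tan^2\vartheta\Big\},$$
> and $n^2\mathcal G_n\to\pi^2L^2R_y^2/(8\mu)$.
> 3. If $\mu,\nu>0$, then $\mathcal G_n^{1/n}\to\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, where $\kappa=1+L^2/(\mu\nu)$.

*Proof.* In case 1, $J(r)=r$ and $\Theta_x=\Theta_y=L/\sqrt{\alpha\beta}$. The arithmetic–geometric mean inequality gives $\varepsilon_m^x=\varepsilon_m^y=LR_xR_y/m$.

In case 2, write $\beta=(L^2/\mu)\tan^2\vartheta$. Then $k_x=\sin^2\vartheta$, $k_y=0$, and

$$
\min\{\Theta_x,\Theta_y\}=\Theta_y=\frac1\vartheta\arcsin\Big(\sqrt{\tfrac\mu{\mu+\alpha}}\,\cos\vartheta\Big).
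$$

If $\vartheta\ge\pi/(2n)$, this is at most $n-1$ for every $\alpha>0$. For smaller $\vartheta$, solving $\Theta_y\le n-1$ for $\alpha$ gives the stated formula. The choice $\vartheta=\pi/(2n)$ gives the asymptotic upper bound. At a minimizer the first term must then tend to zero, which forces $(n-1)\vartheta\to\pi/2$ and gives the limit.

In case 3, let $s=\alpha+\beta\to0$. Then $k_x,k_y\to1/\kappa$, so $J(1)\to\frac{\sqrt\kappa}2\log(1/\rho)$. By symmetry, assume $r_x\le r_y$, that is, $\beta/\nu\le\alpha/\mu$. Both quantities in (3) then lie between positive constant multiples of $s$. The value $J(r_x)$ lies between the two numbers $k^{-1/2}\operatorname{artanh}(\sqrt k\,r_x)$ with $k\in\{k_x,k_y\}$. Hence

$$
\min\{\Theta_x,\Theta_y\}=(1+o(1))\frac{\log(1/s)}{\log(1/\rho)},
$$

uniformly in the ratio $\alpha/\beta$. Since $\alpha R_x^2+\beta R_y^2$ is comparable to $s$, the claim follows. ∎

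## 4 Conclusion

The modified Hamiltonian that proves acceleration of Heavy-ball on quadratics remains a Lyapunov function on bilinear saddle-point problems with arbitrary convex terms, once those terms enter through reflected proximal steps. Its non-negativity, which for Heavy-ball is a step-size restriction, is also the exact limit on what deterministic matrix–vector methods can guarantee in high dimension.

Our results concern Euclidean geometry and function-value criteria, and the schedule is chosen for a given horizon. We have not determined the exact complexity for the norm of the optimality residual, or for problems with additional smooth terms accessible only through gradients.

## References

[1] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.

[2] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 1992.

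[3] A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 2011.

[4] A. Chambolle, T. Pock. On the ergodic convergence rates of a first-order primal–dual algorithm. *Math. Program.*, 2016.

[5] Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.

[6] J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 2022.

[7] A. Orvieto. An accelerated Lyapunov function for Polyak's Heavy-ball on convex quadratics. arXiv:2301.05799.

[8] N. Flammarion, F. Bach. From averaging to acceleration, there is only a step-size. *COLT*, 2015.

[9] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[10] J. Ma, J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656.

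[11] A. Orvieto. Heavy-ball acceleration beyond quadratics via Verlet energies. arXiv:2612.10227.

[12] D. Kim, J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.*, 2016.

[13] Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 2017.

[14] U. Jang, S. Das Gupta, E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.

[15] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929.

[16] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.

[17] V. Krivchenko, A. Gasnikov, D. Kovalev. Convex-concave interpolation and application of PEP to bilinear-coupled saddle-point problem. arXiv:2608.11412.

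[18] J. P. Bailey, G. Gidel, G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. *COLT*, 2020.

[19] A. Wibisono, M. Tao, G. Piliouras. Alternating mirror descent for constrained min-max games. *NeurIPS*, 2022.

[20] D. O'Connor, L. Vandenberghe. On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting. *Math. Program.*, 2020.

[21] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[22] M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[23] S. Boyd, L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.
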